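# A monotonicity certificate for the global optimality of learned offloading thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold-based reinforcement learning is attractive for overload protection because its policies are easy to inspect. With several interacting queues, however, a stationary point of the cost need not be an optimal policy. We study finite-buffer networks in which every load is the difference of two event counters, with convex load costs, splittable requests, observed Markov-modulated traffic, and discounting. Examples are a node with several resources, a service chain, and two nodes that offload to each other. For thresholds implemented by randomized rounding, we prove that every stationary point whose threshold table is monotone is globally optimal. When the optimal table is unique, this condition is also necessary. For a monotone table that is only approximately stationary, we bound the optimality gap by the marginal costs at the thresholds, with a constant that does not depend on the number of queues. Without monotonicity, a strict local minimum can be worse than the optimum by an arbitrary factor, even for two independent queues with two buffer places each. Finally, given accurate marginal-cost estimates and strictly convex costs, unit threshold updates with a slowly increasing discount factor reach a near-optimal policy in polynomially many sweeps.

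## I. Introduction

An edge server has limited resources, so it must offload part of its traffic before it becomes overloaded. Traffic statistics are rarely known in advance, which makes it natural to learn the offloading policy. Jitani *et al.* [1] do this for a single server by adapting the SALMUT algorithm of Roy *et al.* [2]. Their policy is a table of load thresholds, and their convergence theorem concerns stationary points of the discounted cost. They argue that an operator can read such a table and decide whether to deploy it. They also propose extending the approach to several resources, applications, and nodes.

This raises two questions. Is a stationary table any good when several queues interact? Can the operator really tell by reading it?

The classical theory of controlled queueing networks shows that optimal switching surfaces are monotone [3]–[7]. It gives no assurance about a monotone surface produced by a learning algorithm. We prove the converse, under the assumption that the surface is stationary. Our contributions, all for the model of Sec. II, are as follows.

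- **A certificate (Theorem 1).** A monotone stationary table is optimal among all policies. If the table is monotone and only approximately stationary, its gap is bounded by the wrong-signed marginal costs at its thresholds. No comparison of actions is needed at any other state. In particular, the operator never has to try admitting work deep inside the offloading region.
- **An algorithm (Theorem 2).** For strictly convex costs and sufficiently accurate estimates, unit threshold moves reach a near-optimal table from any start, provided that the discount factor is raised slowly. The number of sweeps is polynomial in the buffer size, horizon, cost range, and inverse accuracy.
- **A counterexample (Theorem 3).** Without monotonicity, strict local minima can be arbitrarily bad, even when the nodes are physically independent.

Global guarantees for threshold learning have been given in other settings. Roy *et al.* [2] treat a one-dimensional state. Bhandari and Russo [9] exclude suboptimal stationary points when the policy class is closed under policy improvement. Theorem 3 shows that threshold tables in networks lack this property. For finite horizons and time-dependent policies, one can argue backward from the last stage; see [9], [10], and the recent threshold result [11]. A stationary policy has no last stage, and its errors can justify one another in a cycle. Theorem 1 shows that monotonicity rules out such cycles.

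Our model and its lattice inequalities come from [4]–[6], [8]. The closest idea that we know is in optimal stopping, where conditions at a candidate boundary characterize the optimal boundary [12]. We know of no earlier result of this kind for the switching surfaces of queueing networks. Raising the discount factor gradually has been used in linear control [13], and Theorem 2 combines that idea with a standard bound for approximate policy iteration [14].

Sec. II presents the model and Sec. III the dynamic program. Sec. IV contains the certificate and the algorithm, Sec. V the counterexample, and Sec. VI the limitations. Proofs are in the appendices.

## II. Model and Problem Formulation

### A. System model

*1) Edge cluster.* There are $m\ge2$ integer counters $n=(n_1,\dots,n_m)$, which record work admitted, transferred, or completed. Loads are differences of counters. The buffer constraints define a nonempty set

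$$
\Omega=\{n\in\mathbb Z^m:\ n_i-n_j\le b_{ij}\text{ for all }i\ne j\},\qquad b_{ij}\in\mathbb Z .
$$

The vectors $n$ and $n+\mathbf 1$ describe the same loads and are identified, so there are finitely many states. The set $\Omega$ is closed under the componentwise minimum $\wedge$ and maximum $\vee$. We write $\chi_S$ for the indicator vector of a set $S$ of counters, and $e_i=\chi_{\{i\}}$.

*2) Events.* Events $z$ form an observed finite Markov chain with transition matrix $P$, unaffected by the actions. An event can record an application type, a request size, and a traffic state. Continuous-time systems are put in this form by uniformization [15].

Event $z$ specifies a counter $i=i(z)$ and a nonzero integer $r(z)$. Write $n[k]$ for $n$ with coordinate $i$ replaced by $k$. The controller chooses an integer $k$ between $n_i$ and $n_i+r(z)$, inclusive, such that $n[k]\in\Omega$. For example, it admits part of a request and offloads the rest. If $|r(z)|=1$, the choice is simply to accept or offload.

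The states $n[k]\in\Omega$ form a *column*. The index $k$ ranges over the integers from

$$
\mathrm{lo}(z,n)=\max_{j\ne i}(n_j-b_{ji})\qquad\text{to}\qquad \mathrm{hi}(z,n)=\min_{j\ne i}(n_j+b_{ij}).
$$

*3) Cost and the optimization framework.* The per-step cost is

$$
c(z,n[k])+p(z)\bigl(n_i+r(z)-k\bigr),
$$

where $c(z,n+\mathbf 1)=c(z,n)$. The price $p(z)$ may have either sign. Costs are discounted by $\beta\in(0,1)$.

**Assumption 1.** For all $z$ and $a,b\in\Omega$,

$$
c(z,a\vee b)+c(z,a\wedge b)\le c(z,a)+c(z,b).
$$

This is L-convexity [8]. It holds for every sum of convex functions of individual loads $n_i-n_j$.

We allow a possibly empty set $F$ of *non-idling* counters, which always advance as far as possible. Events on the other counters are called *free*.

**Assumption 2.** If $F\neq\emptyset$, then $r(z)>0$ for all events and $p(z)=0$ for events on $F$. Moreover, $c(z,n+\chi_S)\le c(z,n)$ whenever $S\subseteq F$ and both states lie in $\Omega$.

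Both assumptions are in force throughout. They cover the following scenarios.

- **Scenario 1: several resources and applications.** Each admitted unit creates one task at each of $d$ resources. The loads are $\ell_j=n_0-n_j$, where $n_0$ counts admissions and $n_j$ completions. Applications differ in request size and offloading penalty. The cost is $\sum_jc_j(\ell_j)$, with each $c_j$ convex and nondecreasing, and $F=\{1,\dots,d\}$.
- **Scenario 2: a service chain.** Work passes through stations with loads $\ell_j=n_{j-1}-n_j$ and convex costs. Admission and forwarding are controlled, and $F=\emptyset$.
- **Scenario 3: two nodes.** The loads are $\ell_1=n_1-n_2$ and $\ell_2=n_2-n_3$, with convex costs. Arrivals and services at node 1 move counter 1, and those at node 2 move counter 3. Migrations in either direction move counter 2. All events are controlled, and $F=\emptyset$.

**Table I. List of symbols**

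| Symbol | Description |
|---|---|
| $H$ | Effective horizon $1/(1-\beta)$ |
| $L$ | Largest value of $\mathrm{hi}-\mathrm{lo}$ |
| $R$ | Largest value of $\lvert r(z)\rvert$ |
| $C$ | Positive bound on the absolute per-step cost |
| $V_\tau$, $V^*$ | Value of table $\tau$, and optimal value |
| $\eta(\tau)$ | Residual of table $\tau$ at its free thresholds |

### B. Solution framework

A *table* $\tau$ assigns to each event and column a real threshold $\tau(z,n)\in[\mathrm{lo},\mathrm{hi}]$. Thus $\tau(z,n)$ does not depend on $n_{i(z)}$. We require $\tau(z,n+\mathbf 1)=\tau(z,n)+1$, and $\tau=\mathrm{hi}$ for events on $F$.

At each step, the controller rounds the threshold randomly to an adjacent integer, preserving its mean. It then moves the counter as close to that integer as the event permits. This is the piecewise-linear alternative to the sigmoid mentioned in [2].

**Definition 1.** A table is *monotone* if $\tau(z,n)\le\tau(z,n')$ for all $z$ and all $n\le n'$ in $\Omega$.

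This property can be read off the table. In Scenario 3, write the admission threshold of node 1 as a target load $\theta_1(\ell_2)$. Monotonicity of this threshold means

$$
-1\le\theta_1(\ell_2+1)-\theta_1(\ell_2)\le0. \tag{1}
$$

One more unit at the other node lowers the target, but by at most one unit.

Fix an initial distribution $\rho$ of full support, and let $J(\tau)=\sum_s\rho(s)V_\tau(s)$. A table is *stationary* if no free threshold has a direction within $[\mathrm{lo},\mathrm{hi}]$ in which the one-sided derivative of $J$ is negative. Directions that would destroy monotonicity are included. Every local minimum of $J$ over tables is stationary.

## III. Dynamic Programming and the Threshold Residual

Let $G(z,n)$ be a function invariant under $n\mapsto n+\mathbf 1$. On the column of $(z,n)$, define

$$
w(k)=G(z,n[k])-p(z)k,
$$

and interpolate linearly between integers. Let $\psi(x,y)$ be the point nearest to $y$ in the interval with endpoints $x$ and $x+r(z)$. Define

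$$
\begin{aligned}
(M_\tau G)(z,n)&=p(z)(n_i+r(z))+w\bigl(\psi(n_i,\tau(z,n))\bigr),\\
(MG)(z,n)&=p(z)(n_i+r(z))+\min_{k\text{ feasible}}w(k).
\end{aligned}
$$

With $(PV)(z,n)=\sum_{z'}P(z,z')V(z',n)$, the standard dynamic programming equations [15] are

$$
V_\tau=M_\tau G_\tau,\quad G_\tau=c+\beta PV_\tau,\qquad
V^*=MG^*,\quad G^*=c+\beta PV^*. \tag{2}
$$

The optimum $V^*$ is taken over all policies, including those that idle on $F$.

Let $\Delta^+$ and $\Delta^-$ be the slopes of $w$ immediately to the right and to the left of a threshold. A slope outside $[\mathrm{lo},\mathrm{hi}]$ is omitted. Define the *residual*

$$
\eta(\tau,G)=\max_{\text{free thresholds}}\max\{0,-\Delta^+,\Delta^-\},\qquad
\eta(\tau)=\eta(\tau,G_\tau).
$$

Thus $\eta(\tau)$ is the largest saving, per unit of work, that the policy's own critic reports at a threshold.

**Proposition 1.** For $G=G_\tau$, the right and left derivatives of $J$ with respect to a free threshold are $d^+\Delta^+$ and $d^-\Delta^-$, where $d^\pm\ge\min_s\rho(s)$. Hence $\tau$ is stationary if and only if $\eta(\tau)=0$.

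The proof is in Appendix B.

## IV. Structure-Aware Learning

### A. Structure of the optimal policy

The following result is classical in substance [3]–[6].

**Proposition 2.** The functions $V^*$ and $G^*$ are convex along columns. Some integer-valued monotone table attains $V^*$.

A proof for our formulation is in Appendix B.

### B. The certificate

**Theorem 1.** Under Assumptions 1 and 2, every monotone table satisfies, at every state,

$$
0\le V_\tau-V^*\le RH(1+4LH)\,\bar\eta,\qquad
\bar\eta=\begin{cases}\eta(\tau),&F=\emptyset,\\ 2H\eta(\tau),&F\ne\emptyset.\end{cases}
$$

In particular, every monotone stationary table is globally optimal.

The proof is in Appendix C.

**Corollary 1.** If the optimal table is unique, then a stationary table is optimal if and only if it is monotone.

*Proof.* Combine Theorem 1 and Proposition 2. ∎

**Remark 1.** The usual proof of Proposition 2 propagates convexity by using optimal actions at every state. That is unavailable for $V_\tau$. Instead, we consider four states at the corners of a rectangle inside a unit cube. A monotone table keeps them inside a unit cube. It can distort the rectangle only by stopping a corner exactly at a threshold, and there stationarity allows us to undo the distortion. The worst violation of convexity therefore contracts by the factor $\beta$.

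### C. The annealed threshold algorithm

Theorem 1 checks a table but does not find one. We next show how to find a near-optimal table using only the slopes at the thresholds.

A *sweep at discount $\gamma$* takes an integer table and estimates its slopes $\Delta^\pm$ under discount factor $\gamma$. It then updates all free thresholds at once. A threshold increases by one if $\widehat\Delta^+<0$. Otherwise it decreases by one if $\widehat\Delta^->0$, and it is unchanged in all other cases.

**Algorithm 1 (accuracy $\delta$).**

1. Start from any integer table, and set $\gamma=0$ and $\kappa=\delta/(4CH^3)$.
2. Perform $L+1$ sweeps at discount $0$.
3. While $\gamma<\beta$, perform one sweep at discount $\gamma$ and set $\gamma\leftarrow\min\{\beta,\gamma+\kappa\}$.

**Theorem 2.** Suppose in addition that, for some $\sigma>0$ and every free event with counter $i$,

$$
c(z,n+e_i)-2c(z,n)+c(z,n-e_i)\ge\sigma
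$$

whenever the three states lie in $\Omega$. Let $0<\delta\le\sigma/4$, and suppose that every slope estimate has error at most $\xi=\delta/(2H^2)$. Then Algorithm 1 stops after at most $L+2+4CH^3/\delta$ sweeps and returns a table with $V_\tau\le V^*+\delta$.

The proof is in Appendix D.

**Remark 2.** With a simulator, each slope can be estimated by running the current policy from two adjacent states. By Hoeffding's inequality, $\tilde O(C^2H^3/\xi^2)$ transitions per slope suffice with high probability. The total simulation effort is therefore the number of free thresholds times a polynomial in $L$, $C$, $H$, and $1/\delta$, up to logarithms.

**Remark 3.** Strict convexity can be supplied by a regularizer. Let $D=\max_{n,i,j}|n_i-n_j|$. At each free event with counter $i$, add $\frac\sigma2(n_i-n_j+D)^2$ to the cost, for some fixed $j\ne i$. Both assumptions are preserved, and the value of every policy increases by an amount between $0$ and $2\sigma D^2H$.

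## V. Numerical Example: A Bad Local Minimum

Take Scenario 3 without migration, so that the nodes are independent. Both buffers have size 2, and requests have unit size. Node 1 has arrival rate 10 and service rate 9. Node 2 has arrival rate 300 and service rate 1. Events are independent, with probabilities equal to these rates divided by 320.

The cost is $c_1(\ell_1)+c_2(\ell_2)$, where the values at loads $0,1,2$ are

$$
c_1=(0,\,1620,\,3710),\qquad c_2=(0,\,120,\,303).
$$

Both functions are increasing and strictly convex. Offloading a request costs $p_0$, and service has price zero. Consider the following table $\tau^\circ$.

- Node 1 admits up to load 2 when $\ell_2<2$, and admits nothing when $\ell_2=2$. It always serves.
- When $\ell_1=2$, node 2 admits up to load 2 and does not serve. Otherwise it admits nothing and always serves.

**Theorem 3.** For every $K>0$ and every $\rho$ of full support, there are $\beta<1$ and $p_0>0$ such that $\tau^\circ$ is a strict local minimum of $J$ and $J(\tau^\circ)\ge K\min_\tau J(\tau)$.

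The proof is in Appendix E.

Under $\tau^\circ$, node 1 stops admitting only after node 2 fills, and node 2 fills only after node 1 does. The quickest way out of congestion is then to overload both nodes, and every small change of a threshold is penalized. The table violates (1), so an operator who applies Definition 1 would not certify it.

## VI. Conclusion and Limitations

For the networks considered here, inspecting a learned table has a precise meaning. Monotonicity and stationarity together certify global optimality, while stationarity alone allows an arbitrarily large loss.

The model requires unit or splittable requests, observed traffic states, and loads that are differences of counters. It does not include the multi-core server with indivisible random CPU demands of [1], applications with different resource mixes, or general routing among three or more nodes. The results concern randomized rounding rather than sigmoid policies. Theorem 1 makes no claim about a table that is stationary only because a monotonicity constraint blocks an improving move. Finally, the number of thresholds can grow exponentially with the number of queues, although the constant in Theorem 1 does not grow with it.

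## Appendix A. Three Lemmas

For an invariant function $G$, define

$$
\begin{aligned}
\mathcal D(G)&=\max_{z,\ \|a-b\|_\infty\le1}\bigl[G(z,a\vee b)+G(z,a\wedge b)-G(z,a)-G(z,b)\bigr],\\
\mathcal E(G)&=\max_{z,\ n,\ S\subseteq F}\bigl[G(z,n+\chi_S)-G(z,n)\bigr],
\end{aligned}
$$

where all states lie in $\Omega$. Both quantities are nonnegative, as the choices $a=b$ and $S=\emptyset$ show. By the assumptions, $\mathcal D(c)=\mathcal E(c)=0$, and hence

$$
\mathcal D(c+\beta PV)\le\beta\mathcal D(V),\qquad
\mathcal E(c+\beta PV)\le\beta\mathcal E(V). \tag{3}
$$

Take $a=n+e_i$ and $b=n-e_i+\mathbf 1$. Then $a\vee b=n+\mathbf 1$ and $a\wedge b=n$, so

$$
G(z,n+e_i)-2G(z,n)+G(z,n-e_i)\ge-\mathcal D(G). \tag{4}
$$

Let $\eta_{\rm all}(\tau,G)$ be the residual taken over all thresholds, free or not. On $F$, the threshold is $\mathrm{hi}$ and the price is zero. Only $\Delta^-$ is present there, and it is at most $\mathcal E(G)$. Therefore

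$$
\eta_{\rm all}(\tau,G)\le\max\{\eta(\tau,G),\mathcal E(G)\}. \tag{5}
$$

We use three elementary facts.

**(F1)** The map $\psi$ is nondecreasing in both arguments, and $\psi(x+1,y+1)=\psi(x,y)+1$. For integers $x$ and $k$, either $\psi(x,k)=\psi(x,k+1)$, or these two values are $k$ and $k+1$.

**(F2)** Suppose that a threshold has residual at most $h$ and lies at distance less than 1 from an integer $k$. Then $k\in[\mathrm{lo},\mathrm{hi}]$, and replacing the threshold by $k$ changes $M_\tau G$ by at most $h$. Indeed, either the threshold equals $k$, or it is interior to a unit interval with endpoint $k$ on which the slope has absolute value at most $h$.

**(F3)** If $u\le v\le u+1$, then either some integer is at distance less than 1 from every point of $[u,v]$, or $u$ is an integer and $v=u+1$. In the first case the integer $\lceil u\rceil$ works.

**Lemma 1.** If $\tau$ is monotone, then $\mathcal D(M_\tau G)\le\mathcal D(G)+4\eta_{\rm all}(\tau,G)$.

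*Proof.* Fix $z$, suppress it from the notation, and put $h=\eta_{\rm all}(\tau,G)$. Let $g(n)=G(n)-pn_i$. Linear functions cancel in the four-point expression defining $\mathcal D$. We may therefore work with $g$ and ignore the term $p(n_i+r)$ in $M_\tau G$.

Take $a,b\in\Omega$ with $\|a-b\|_\infty\le1$ and, by symmetry, $a_i\ge b_i$. Since $a\vee b\le(a\wedge b)+\mathbf 1$, monotonicity gives

$$
\tau(a\wedge b)\le\tau(a),\tau(b)\le\tau(a\vee b)\le\tau(a\wedge b)+1 .
$$

By (F3), there are two cases.

*Case 1: all four thresholds are at distance less than 1 from an integer $k$.* Replace them by $k$. By (F2), the total error is at most $4h$. All four states are now moved by the map $n\mapsto n[\psi(n_i,k)]$. By (F1), this map preserves $\wedge$ and $\vee$ and does not increase $\ell_\infty$ distances. The resulting four-point expression is thus at most $\mathcal D(G)$.

*Case 2: $\tau(a\wedge b)=k$ and $\tau(a\vee b)=k+1$ for an integer $k$.* Round $\tau(a)$ and $\tau(b)$ down to $k_a,k_b\in\{k,k+1\}$, with total error at most $2h$. The states $a$ and $b$ then move to

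$$
a'=a[\psi(a_i,k_a)],\qquad b'=b[\psi(b_i,k_b)].
$$

The states $a\wedge b$ and $a\vee b$ move to

$$
s=(a\wedge b)[\psi(b_i,k)],\qquad t=(a\vee b)[\psi(a_i,k+1)].
$$

By (F1), $s_i\le a'_i,b'_i\le t_i\le s_i+1$. Hence $\|a'-b'\|_\infty\le1$.

The states $s$ and $a'\wedge b'$ lie in the same column, and

$$
\psi(b_i,k)\le(a'\wedge b')_i\le\psi(b_i,k+1).
$$

If they differ, (F1) shows that their $i$th coordinates are $k$ and $k+1$, respectively. The threshold of this column is $k$, so its right slope is at least $-h$. In either case,

$$
g(s)\le g(a'\wedge b')+h .
$$

Similarly, $\psi(a_i,k)\le(a'\vee b')_i\le\psi(a_i,k+1)$. If $a'\vee b'$ differs from $t$, their $i$th coordinates are $k$ and $k+1$, respectively. The threshold of that column is $k+1$, so its left slope is at most $h$. Hence

$$
g(t)\le g(a'\vee b')+h .
$$

It follows that $g(s)+g(t)-g(a')-g(b')\le\mathcal D(G)+2h$. Adding the rounding error proves the lemma. ∎

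**Lemma 2.** If $\tau$ is monotone, then $\mathcal E(M_\tau G)\le\mathcal E(G)+2\eta(\tau,G)$.

*Proof.* The claim is trivial for $F=\emptyset$. Otherwise $r(z)>0$ for every event. Fix $z$, let $n'=n+\chi_S$ with $S\subseteq F$, and put $h=\eta(\tau,G)$.

Suppose first that $i\in F$. The new value of counter $i$ is $\min\{n_i+r,\mathrm{hi}(n)\}$. This is nondecreasing in $n$ and increases by one under $n\mapsto n+\mathbf 1$. The images of $n$ and $n'$ therefore differ by $\chi_{S'}$ for some $S'\subseteq S\cup\{i\}\subseteq F$. The price is zero, so the difference in value is at most $\mathcal E(G)$.

Suppose now that $i\notin F$. Then $n'_i=n_i$ and $\tau(n)\le\tau(n')\le\tau(n)+1$. In the first alternative of (F3), replace both thresholds by a common integer, with error at most $2h$. Both states then make the same move and pay the same price, so their values differ by at most $\mathcal E(G)$.

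In the second alternative, the thresholds are $k$ and $k+1$. If the two moves differ, they end at $k$ and $k+1$. Since $n'_i\le k$, the state $n'$ can also stop at $k$. The left slope at its threshold is at most $h$, so its actual value exceeds the value of stopping at $k$ by at most $h$. The two moves now agree, and the bound follows. ∎

**Lemma 3.** Every table satisfies $M_\tau G-MG\le R\bigl(\eta_{\rm all}(\tau,G)+L\mathcal D(G)\bigr)$.

*Proof.* Put $B=\eta_{\rm all}(\tau,G)+L\mathcal D(G)$. By (4), consecutive slopes of $w$ decrease by at most $\mathcal D(G)$. Thus all slopes to the right of the threshold are at least $-B$, and all slopes to its left are at most $B$.

The point $x=\psi(n_i,\tau)$ is the point of the event's range nearest to $\tau$. Going from $x$ to any feasible $k$ moves away from $\tau$ and covers a distance of at most $R$. Hence $w(x)-w(k)\le RB$. ∎

## Appendix B. Proofs of Propositions 1 and 2

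*Proof of Proposition 1.* Let $d_\tau(s)\ge\rho(s)$ be the expected discounted number of visits to state $s$. The performance difference formula [16] gives

$$
J(\tau')-J(\tau)=\sum_s d_{\tau'}(s)\,(M_{\tau'}G_\tau-M_\tau G_\tau)(s).
$$

Increase one threshold by a small $t>0$. The bracket equals $t\Delta^+$ at those states of its column whose range contains the unit interval traversed, and it is zero elsewhere. At least one endpoint of that interval is such a state, because $r(z)\ne0$. Since $d_{\tau'}$ is continuous in $\tau'$, the formula for the right derivative follows. The left derivative is treated in the same way. ∎

*Proof of Proposition 2.* Suppose that $\mathcal D(G)=\mathcal E(G)=0$. By (4), each $w$ is convex. At free events, let $\tau$ be the smallest minimizer of $w$ on the column. On $F$, the function $w$ is nonincreasing, so $\tau=\mathrm{hi}$ is a minimizer. Thus $\eta_{\rm all}(\tau,G)=0$ and $M_\tau G=MG$.

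This table is monotone. That is clear for $\mathrm{hi}$. For a free event, suppose that $n\le n'\le n+\mathbf 1$ and $k=\tau(n')<\tau(n)$. Both $n[k+1]$ and $n'[k]$ lie in $\Omega$, since $\mathrm{lo}(n)\le\mathrm{lo}(n')\le k<\mathrm{hi}(n)$. Apply $\mathcal D(G)=0$ to this pair. It shows that the slope on $[k,k+1]$ in the column of $n'$ is at most the corresponding slope in the column of $n$. The latter is negative, which contradicts the choice of $k$. For general $n\le n'$, use the chain $n'\wedge(n+t\mathbf 1)$, $t=0,1,\dots$.

Lemmas 1 and 2 now give $\mathcal D(MG)=\mathcal E(MG)=0$. By (3), value iteration from zero preserves these equalities, so they hold for $V^*$ and $G^*$. Convexity follows from (4). The table constructed from $G^*$ is optimal. ∎

## Appendix C. Proof of Theorem 1

Put $G=G_\tau$. By (2), (3), and Lemma 2,

$$
\mathcal E(G)\le\beta\bigl(\mathcal E(G)+2\eta(\tau)\bigr).
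$$

Hence $\mathcal E(G)\le2H\eta(\tau)$. If $F=\emptyset$, then $\mathcal E(G)=0$. In both cases, (5) gives $\eta_{\rm all}(\tau,G)\le\bar\eta$.

By (2), (3), and Lemma 1,

$$
\mathcal D(G)\le\beta\bigl(\mathcal D(G)+4\bar\eta\bigr),
$$

so $\mathcal D(G)\le4H\bar\eta$. Lemma 3 now yields

$$
V_\tau-M(c+\beta PV_\tau)\le R(1+4LH)\bar\eta .
$$

The map $V\mapsto M(c+\beta PV)$ is a $\beta$-contraction with fixed point $V^*$. Therefore $\|V_\tau-V^*\|_\infty\le RH(1+4LH)\bar\eta$. If $\tau$ is stationary, then $\bar\eta=0$ by Proposition 1. ∎

## Appendix D. Proof of Theorem 2

Fix a discount $\gamma\le\beta$, and let $e=\|V_\tau-V^*\|_\infty$ at that discount. Write $\Delta_j^*$ for the optimal slope on the edge $[j,j+1]$ of a free column. By Proposition 2 and strict convexity of $c$, we have $\Delta^*_{j+1}\ge\Delta^*_j+\sigma$.

Call an edge *clear* if $|\Delta_j^*|\ge\sigma/2$. Each column has at most one edge that is not clear. A threshold *respects* a clear edge if it is at least $j+1$ when $\Delta_j^*<0$, and at most $j$ when $\Delta_j^*>0$.

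*One sweep.* Suppose that $e\le\delta$. Then every threshold respects every clear edge. Otherwise, start at an endpoint from which the event can traverse a violated edge. The policy ends on the wrong side of that edge. By convexity, its action has optimal-cost gap at least $\sigma/2$, which contradicts $e\le\sigma/4$.

Since $0\le V_\tau-V^*\le e$, the slopes of $G_\tau$ differ from the optimal slopes by at most $e$. As $e+\xi<\sigma/2$, both the true and the estimated slopes have the optimal sign on clear edges. The updated table $\tau'$ therefore still respects them. On the remaining edge, if there is one, $\tau'$ follows the estimated sign and loses at most $\xi$.

Let $T_\tau V=M_\tau(c+\gamma PV)$, and let $T$ be the Bellman operator with non-idling imposed on $F$. Proposition 2 gives $TV^*=V^*$. We have shown that

$$
T_{\tau'}V_\tau\le TV_\tau+\xi\le V_\tau+\xi .
$$

Iterating $T_{\tau'}$ gives $V_{\tau'}\le V_\tau+\xi/(1-\gamma)$. Applying $T_{\tau'}$ once more gives

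$$
V_{\tau'}\le TV_\tau+H\xi\le V^*+\beta e+H\xi .
$$

*Raising the discount.* Increasing $\gamma$ by at most $\kappa$ changes the value of every policy, and hence $V^*$, by at most $\kappa CH^2$. After one pass through step 3, the error is therefore at most

$$
\beta\delta+H\xi+2\kappa CH^2=\beta\delta+\delta/H=\delta .
$$

*Initialization.* At $\gamma=0$, the slopes do not depend on the table. A threshold that violates a clear edge moves one step toward it in each sweep, and no threshold crosses a clear edge in the wrong direction. After $L$ sweeps, all clear edges are respected. One further sweep gives error at most $\xi\le\delta$.

Thus $e\le\delta$ holds throughout step 3 and at termination. That step is executed $\lceil\beta/\kappa\rceil$ times. ∎

## Appendix E. Proof of Theorem 3

First set $p_0=0$. Let $\Pi$ be the transition matrix of the loads under $\tau^\circ$, and define $v$ by Table II.

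**Table II. The relative value function $v$**

| | $\ell_1=0$ | $\ell_1=1$ | $\ell_1=2$ |
|---|---:|---:|---:|
| $\ell_2=0$ | −49 | 31 | 21 |
| $\ell_2=1$ | −29 | 41 | 11 |
| $\ell_2=2$ | −526 | −357 | 0 |

Direct substitution, with the same row and column order, gives

$$
320(I-\Pi)v=
\begin{pmatrix}-800&820&2910\\-680&940&3030\\-497&1123&3213\end{pmatrix}
=c-800 .
$$

For example, the entry at $(1,1)$ is $10(41-11)+9(41+29)+(41-31)=940$.

The post-decision value is $G_{\tau^\circ}=(I-\beta\Pi)^{-1}c$, so

$$
G_{\tau^\circ}=\frac{800}{1-\beta}+320v-320(1-\beta)(I-\beta\Pi)^{-1}\Pi v . \tag{6}
$$

The state $(0,0)$ is reachable from every state, so there is a single recurrent class. The last term of (6) therefore tends to a constant function as $\beta\uparrow1$. Differences of $G_{\tau^\circ}$ converge to 320 times the corresponding differences of $v$.

All twelve thresholds are at endpoints of their columns. Table II gives the following strict inequalities.

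- For admission at node 1: $v(2,0)<v(1,0)$, $v(2,1)<v(1,1)$, and $v(0,2)<v(1,2)$.
- For service at node 1: $v(0,\ell_2)<v(1,\ell_2)$ for every $\ell_2$.
- For both admission and service at node 2: $v(0,0)<v(0,1)$, $v(1,0)<v(1,1)$, and $v(2,2)<v(2,1)$.

By Proposition 1, every inward derivative of $J$ is strictly positive when $\beta$ is close to 1. For each such $\beta$, this persists for small $p_0>0$. The function $J$ is smooth on the unit cube of tables adjacent to $\tau^\circ$. Hence $\tau^\circ$ is a strict local minimum.

By (6), and because penalties only add cost, $(1-\beta)J(\tau^\circ)\ge400$ for $\beta$ close to 1. Now consider the table that offloads every request and always serves. Its cost is at most $p_0/(1-\beta)+B_0$, where $B_0$ bounds the expected load cost of emptying both queues and does not depend on $\beta$. Choose $\beta$ close enough to 1 that also $(1-\beta)B_0\le200/K$, and then choose $p_0\le200/K$ small enough. This gives $J(\tau^\circ)\ge K\min_\tau J(\tau)$. ∎
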